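\documentclass[12pt,a4paper]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{latexsym}

\newcommand{\re}{{\mathbb R}}
\newcommand{\cA}{{\mathcal{A}}}
\newcommand{\cB}{{\mathcal{B}}}
\newcommand{\cT}{{\mathcal{T}}}
\newcommand{\bx}{{\boldsymbol{x}}}
\newcommand{\by}{{\boldsymbol{y}}}
\newcommand{\bz}{{\boldsymbol{z}}}
\newcommand{\ba}{{\boldsymbol{a}}}
\newcommand{\bb}{{\boldsymbol{b}}}
\newcommand{\bp}{{\boldsymbol{p}}}
\newcommand{\be}{{\boldsymbol{e}}}
\newcommand{\cs}{{\rm co}_s\,}
\newcommand{\sect}[1]{\bigskip\begin{center}{\large\textbf{#1}}\end{center}\medskip}
\newcommand{\subsect}[1]{\medskip\begin{center}\textbf{#1}\end{center}\medskip}
\newcommand{\eop}{{\hfill $\Box$}\medskip}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{ex}{Example}
\newtheorem{defi}{Definition}

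\title{Jordan multinorms and the cut tail theorem \\ for linear switching systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that a linear system in~$\re^d$ with arbitrary switching in a compact set of matrices is majorized, in any prescribed norm, by a single Jordan block of size~$d$. The eigenvalue of the block is exactly the Lyapunov exponent~$\sigma$, and the constants are absolute. It follows that for~$\sigma<0$, the symmetrized convex hull of all trajectories starting in a bounded set stops growing by the time~$6d/|\sigma|$, while the time~$(d-1)/|\sigma|$ may be needed. For stable systems with switching intervals in~$[m,M]$, the invariant polytope algorithm halts within~$8d\,\lceil 4.2/(m|\sigma|)\rceil$ iterations, whatever the matrices and their number. The same method gives Bochi's norm inequality for the joint spectral radius with the constant~$24d$, which has the optimal order, and an Elsner-type perturbation bound with an absolute constant. It also applies in Banach spaces, where we show that the joint spectral radius is H\"older continuous near every quasi-compact family of operators.
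\end{abstract}

\sect{1. Introduction}

Many constructive tests of stability build an invariant convex body. One follows all trajectories from a given point and enlarges their symmetrized convex hull until it stops growing. This scheme goes back to Brayton and Tong~\cite{BT}, and its dual form computes maximal admissible sets~\cite{GT}. It is the core of the invariant polytope algorithms for discrete systems~\cite{GP}, for systems with dwell time~\cite{CGPS, MP}, and for systems with bounded switching intervals~\cite{PK}. If the system is stable, then the process is finite. In this work we find how long it can last.

For one matrix, the moment when the hull stops growing is the {\em cut tail point} introduced by Protasov and Kamalov~\cite{PK}, see also~\cite{KP}. They used it to decide when an upper bound on the switching intervals can be removed. This moment does not depend on the eigenvectors, however ill-conditioned, because the trajectories of one matrix are quasipolynomials. A switching system has neither quasipolynomial trajectories nor a Jordan form. Nevertheless, we show that the whole system has a cut tail point, and that it comes no later, up to an absolute factor, than for one Jordan block.

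Consider the system
\begin{equation}\label{eq.sys}
\dot \bx(t) \ = \ A(t)\, \bx(t), \qquad A(t)\in \cA, \quad t\ge 0,
\end{equation}
where~$\cA$ is a compact set of real $d\times d$ matrices and the switching law~$A(\cdot)$ is measurable. Let~$\sigma$ be its Lyapunov exponent. Fix any norm and a number~$\mu$ such that $\|\bx(t)\|\le e^{\mu t}\|\bx(0)\|$ for all trajectories. We construct $d$ seminorms which, along every trajectory, are bounded by the solution of a linear equation with one Jordan block. We call this collection a {\em Jordan multinorm}. In particular,
\begin{equation}\label{eq.growth}
\|\bx(t)\| \ \le \ 16\, e^{\sigma t}\, \sum_{i=0}^{d-1} \frac{\bigl(16\,(\mu-\sigma)\,t\bigr)^i}{i!}\ \|\bx(0)\|\, .
\end{equation}
With~$1$ in place of~$16$, the right hand side is attained by a Jordan block.

Since the constants do not depend on the norm, we can apply~(\ref{eq.growth}) to the norm whose unit ball is the unknown convex hull. This gives the {\em cut tail theorem}: if~$\sigma<0$, then the hull is complete at the time~$6d/|\sigma|$. For switching intervals restricted to~$[m,M]$ and~$\sigma<0$, we bound the number of iterations of the algorithm from~\cite{PK} in terms of~$d$ and~$m|\sigma|$ only. For large~$d$, the first bound has the optimal order, and so has the second one when~$M/m$ and~$m|\sigma|$ are bounded.

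Let us describe what was known. For one matrix, estimates of the form~(\ref{eq.growth}) go back to Gelfand and Shilov~\cite{GS}. For a family of matrices, a polynomial bound of degree~$d-1$ with a constant depending on the family is standard~\cite{GZ}. Bochi~\cite{Bo} proved the uniform inequality
\begin{equation}\label{eq.bochi0}
\|\cB^d\| \ \le \ C(d)\, \rho(\cB)\, \|\cB\|^{d-1},
\end{equation}
where $\rho$ is the joint spectral radius and~$\|\cB^k\|$ is the largest norm of products of length~$k$. His proof gives~$C(d)$ of about~$d^{\,3d/2}$, see~\cite{Br}. Breuillard~\cite[Theorem~6]{Br} obtained the constant~$2^7d^4$ for products of length~$2d^2$. Epperlein and Wirth~\cite{EW} conjectured a uniform polynomial bound of degree~$d-1$ and the local H\"older continuity of~$\rho$ with the exponent~$1/d$. Both statements are proved by Colbrook and Stepaniants~\cite[Theorems~2.1 and~2.3]{CS}, with constants depending on the dimension. Thus the exponents~$d-1$ and~$1/d$ below are not new. Uniform estimates of this kind can also be used to bound the cut tail time, but their constants then enter the bound. For instance, Breuillard's inequality leads to the order~$d^2\ln d$, and a polynomial bound with a constant~$d^{\,O(d)}$ leads to the order~$d\ln d$.

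Those works compare an arbitrary norm with an ellipsoid or with a coordinate norm, or count points in a ball, and each of these steps costs a power of~$d$. We work directly with Peetre's $K$-functional~\cite{BL} of two norms and prove that, in a suitable sense, it has at most~$d$ breaks (Lemma~\ref{l.main}). No factor depending on~$d$ is lost. Besides the results above, this gives~(\ref{eq.bochi0}) with~$C(d)=24d$, whereas $C(d)\ge d$ is necessary, and the H\"older estimate for~$\rho$ with the constant~$32$ in every dimension and every norm. The method also survives in infinite dimensions. We prove that the joint spectral radius is H\"older continuous near every quasi-compact family of operators in a Banach space. For precompact families of this kind, continuity was known~\cite{ST, Mo}; to our knowledge, no modulus of continuity was.

Section~2 contains the notation and two examples. Jordan multinorms are introduced in Section~3. The cut tail theorem is proved in Section~4 for arbitrary switching and in Section~5 for bounded switching intervals. Section~6 deals with the inequalities of Bochi and Elsner, and Section~7 with Banach spaces. The proofs that use the $K$-functional are collected in Section~8.

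\sect{2. Notation and two examples}

A {\em product of duration~$t$} is the value~$\Pi = \Pi(t)$ of the solution of $\Pi' = A(\cdot)\Pi$, $\Pi(0)=I$, for some switching law. The {\em Lyapunov exponent}~$\sigma=\sigma(\cA)$ is the infimum of numbers~$\nu$ for which $e^{-\nu t}\|\Pi(t)\|$ is bounded over all products. The system is {\em stable} if~$\sigma<0$. For a given norm, $\mu$ denotes any number such that $\|\Pi(t)\|\le e^{\mu t}$ for all products. Clearly,~$\mu\ge\sigma$. The least such number is the largest logarithmic norm $\lim_{h\to +0}\bigl(\|I+hA\|-1\bigr)/h$ of the matrices~$A\in\cA$.

A {\em discrete system} is given by a nonempty bounded family of matrices~$\cB$. Its trajectories satisfy $\bx(k+1)=B(k)\bx(k)$ with $B(k)\in \cB$. We denote by~$\cB^k$ the set of products of length~$k$ and put $\|\cB\|=\sup_{B\in \cB}\|B\|$. The {\em joint spectral radius} is $\rho=\rho(\cB)=\lim_{k\to\infty}\|\cB^k\|^{1/k}$.

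For~$\beta>\rho$, respectively, for~$\nu>\sigma$, we use the norms of Rota and Strang~\cite{RS}:
\begin{equation}\label{eq.rs}
|\bx| \, = \sup_{k\ge 0,\ \Pi\in\cB^k}\beta^{-k}\|\Pi\bx\|\,, \qquad \qquad |\bx| \, = \sup_{t\ge 0,\ \Pi(t)} e^{-\nu t}\|\Pi(t)\bx\|\, .
\end{equation}
The corresponding operator norms satisfy $|B|\le\beta$ for~$B\in \cB$ and $|\Pi(t)|\le e^{\nu t}$, respectively.

By~$\cs X$ we denote the closed convex hull of $X\cup(-X)\cup\{0\}$. Inequalities between vectors are coordinatewise. The matrix~$N$ is the $d\times d$ shift: $(N\bx)_i=x_{i+1}$, where~$x_{d+1}=0$.

\begin{ex}\label{ex.jordan}(One Jordan block).
{\em Let $\cA=\{J\}$, where $J=\sigma I+\gamma N$ and $\gamma>0$. In the $\ell_\infty$-norm one can take $\mu=\sigma+\gamma$, and
$$
\|e^{tJ}\| \ = \ e^{\sigma t}\sum_{i=0}^{d-1}\frac{\bigl((\mu-\sigma)t\bigr)^i}{i!}\, .
$$
Suppose~$\sigma<0$. The first coordinate of the trajectory starting at the last basis vector~$\be_d$ is proportional to $t^{d-1}e^{\sigma t}$. It increases up to $t=(d-1)/|\sigma|$, so the hull of this trajectory grows at least until that moment.}
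\end{ex}

\begin{ex}\label{ex.deg}(One norm degenerates, but two seminorms do not).
{\em Consider the equation $\dot x_1=x_2$, $\dot x_2=-\varepsilon^2x_1$ with $0<\varepsilon\le 1$. Here~$\sigma=0$, and the trajectories are ellipses. Every norm that does not increase along them is proportional to $f_2(\bx)=(\varepsilon^2x_1^2+x_2^2)^{1/2}$. This norm gives only $\|\bx(t)\|\le \varepsilon^{-1}\|\bx(0)\|$, which is useless as~$\varepsilon\to0$. Now add the Euclidean norm~$f_1$. We have
$$
\frac{d}{dt}f_1(\bx) \, = \, \frac{(1-\varepsilon^2)\,x_1x_2}{f_1(\bx)} \, \le \, f_2(\bx), \qquad \frac{d}{dt}f_2(\bx)\, =\, 0, \qquad f_2\le f_1 .
$$
Hence $f_1(\bx(t))\le (1+t)f_1(\bx(0))$ for all~$\varepsilon$. The pair~$(f_1,f_2)$ keeps these properties at~$\varepsilon=0$, where~$f_2$ becomes a seminorm.}
\end{ex}

\sect{3. The concept of Jordan multinorm}

Example~\ref{ex.deg} suggests replacing the extremal norm with a vector Lyapunov function in the sense of Bellman~\cite{Bel}, whose comparison system is a Jordan block. In the multinorms of~\cite{CGPS, PK} the components correspond to the modes. Here their number is the dimension, and all of them are evaluated at every moment.

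\begin{defi}\label{d.jordan}
A collection of seminorms $f=(f_1,\ldots,f_d)$ in~$\re^d$, where~$f_1$ is a norm, is a Jordan multinorm with coupling~$\gamma\ge0$ for the system~(\ref{eq.sys}) if
$$
f\bigl(\bx(t)\bigr) \ \le \ e^{\,t\,(\sigma I+\gamma N)}\, f\bigl(\bx(0)\bigr), \qquad t\ge 0,
$$
for every trajectory. For a discrete system~$\cB$, the condition is $f(B\bx)\le(\rho I+\gamma N)f(\bx)$, that is,
$$
f_i(B\bx)\ \le\ \rho\, f_i(\bx)\, +\, \gamma\, f_{i+1}(\bx), \qquad B\in\cB,\quad \bx \in \re^d, \quad i=1,\ldots,d,
$$
with~$f_{d+1}=0$.
\end{defi}

The diagonal of the block is the exact exponent of growth. Unlike the Barabanov norm~\cite{B}, such a multinorm exists without any irreducibility assumption. Moreover, it can be tied to a prescribed norm by an absolute constant:
\begin{equation}\label{eq.tied}
f_i(\bx)\ \le\ \|\bx\| \ \le\ 16\, f_1(\bx), \qquad \bx\in\re^d,\quad i=1,\ldots,d.
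\end{equation}

\begin{theorem}\label{th.cont}
Let $\cA$ be a compact set of $d\times d$ matrices, let $\|\cdot\|$ be any norm in~$\re^d$, and let $\|\Pi(t)\|\le e^{\mu t}$ for all products. Then the system~(\ref{eq.sys}) has a Jordan multinorm with coupling $\gamma=16\,(\mu-\sigma)$ that satisfies~(\ref{eq.tied}).
\end{theorem}

\begin{theorem}\label{th.disc}
For every norm in~$\re^d$, every bounded family~$\cB$ of $d\times d$ matrices has a Jordan multinorm with coupling $\gamma=16\,(\|\cB\|-\rho)$ that satisfies~(\ref{eq.tied}).
\end{theorem}

Both theorems are proved in Section~8. In the sums below, the terms with~$i>k$ are omitted.

\begin{cor}\label{c.growth}
Inequality~(\ref{eq.growth}) holds for every trajectory of~(\ref{eq.sys}). For a bounded family~$\cB$ in a space of dimension at most~$d$, we have
\begin{equation}\label{eq.growth-d}
\|\cB^k\|\ \le\ 16\,\sum_{i=0}^{d-1}\binom{k}{i}\,\rho^{\,k-i}\,\bigl(16\,(\|\cB\|-\rho)\bigr)^i, \qquad k\ge 1,
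\end{equation}
and, in particular,
\begin{equation}\label{eq.2d}
\|\cB^{2d-1}\|\ \le\ \frac14\,(64\,\rho)^d\,\|\cB\|^{d-1}.
\end{equation}
\end{cor}
{\tt Proof.} To get~(\ref{eq.growth}) and~(\ref{eq.growth-d}), take the first row of $e^{t(\sigma I+\gamma N)}$ or of $(\rho I+\gamma N)^k$ and use~(\ref{eq.tied}). For~$k=2d-1$ and $i\le d-1$, we have $\rho^{k-i}\gamma^i\le\rho^d(16\|\cB\|)^{d-1}$, and the binomial coefficients in~(\ref{eq.growth-d}) sum to~$4^{d-1}$. This gives~(\ref{eq.2d}).

\eop

One Jordan multinorm produces ordinary Lyapunov norms of any accuracy, with an explicit bound on their eccentricity.

\begin{cor}\label{c.norm}
Let $f$ be the multinorm from Theorem~\ref{th.cont} or~\ref{th.disc} and let~$\lambda\ge1$. Then the norm $F=\max_i\lambda^{i-1}f_i$ satisfies
$$
\tfrac1{16}\,\|\bx\|\ \le\ F(\bx)\ \le\ \lambda^{d-1}\|\bx\|,
$$
and $F(\Pi(t)\bx)\le e^{(\sigma+\gamma/\lambda)t}F(\bx)$, respectively, $F(B\bx)\le(\rho+\gamma/\lambda)F(\bx)$.
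\end{cor}
{\tt Proof.} The first claim follows from~(\ref{eq.tied}). For the second one, multiply the $i$th inequality of Definition~\ref{d.jordan} by~$\lambda^{i-1}$ and use $\lambda^{i-1}f_{i+j}\le\lambda^{-j}F$.

\eop

\begin{remark}
{\em Theorem~\ref{th.cont} involves only the one-sided quantity~$\mu$, and not the norms of the matrices. Hence it holds uniformly for arbitrarily stiff or fast rotating modes. This is needed in the next section, where we choose a norm with~$\mu=0$ and have no control of the matrices in that norm.}
\end{remark}

\sect{4. The cut tail theorem}

Let $X\subset\re^d$ be a nonempty bounded set. Denote by~$G(T)$ the symmetrized hull~${\rm co}_s$ of all points~$\bx(t)$, $t\le T$, over all trajectories starting in~$X$, and put~$G=G(+\infty)$. The same notation is used for discrete systems.

\begin{theorem}\label{th.cut}
Let the system~(\ref{eq.sys}) be stable and let $T_0=6d/|\sigma|$. Then, for every bounded set~$X$, we have $G=G(T_0)$. Moreover, every trajectory starting in~$X$ satisfies $\bx(t)\in\frac16\,G(T_0)$ for all~$t\ge T_0$. The same holds for a discrete system with~$\rho<1$ and $T_0=6d/(1-\rho)$.
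\end{theorem}
{\tt Proof.} The set~$G$ is compact because the system is stable, and every product maps it into itself. We may assume~$G\ne\{0\}$. Its linear span~$V$ is a common invariant subspace, and~$G$ is the unit ball of a norm in~$V$. For this norm one can take~$\mu=0$. Restriction to~$V$ increases neither the dimension nor the Lyapunov exponent. Corollary~\ref{c.norm} with~$\lambda=96$ gives
$$
\|\Pi(t)\|\ \le\ 16\cdot 96^{\,d-1}\,e^{-\frac56|\sigma|t}\ \le\ \frac16\,\bigl(96\,e^{-5}\bigr)^d\ <\ \frac16\,, \qquad t\ge T_0 .
$$
Thus $\bx(t)\in\frac16G$ for~$t\ge T_0$. The support functions~$h$ of~$G$ and~$h_0$ of~$G(T_0)$ are nonnegative and satisfy $h_0 \le h\le\max\{h_0,h/6\}$. Therefore~$h=h_0$.

In the discrete case~$\|\cB\|\le1$, and the factor in Corollary~\ref{c.norm} does not exceed $1-\frac56(1-\rho)\le e^{-\frac56(1-\rho)}$. The rest is the same.

\eop

By Example~\ref{ex.jordan}, the value~$6d/|\sigma|$ cannot be made smaller than~$(d-1)/|\sigma|$. In terms of outputs, the theorem says that the worst-case peak of~$|(\bp,\bx(t))|$, for any functional~$\bp$, is determined by the time segment~$[0,\,6d/|\sigma|]$. It also localizes the Lyapunov exponent from a finite horizon, with an error that does not depend on the system.

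\begin{cor}\label{c.two}
Suppose a bounded set~$X$ does not lie in a proper common invariant subspace of~$\cA$. For~$T>0$, let~$\sigma_T$ be the infimum of numbers~$\nu$ such that $G=G(T)$ for the system~$\cA-\nu I$. Then
$$
\sigma_T-\frac{6d}{T}\ \le\ \sigma(\cA)\ \le\ \sigma_T\, .
$$
\end{cor}
{\tt Proof.} By Theorem~\ref{th.cut}, the number $\nu=\sigma+6d/T$ has the required property. Conversely, if~$G=G(T)$, then~$G$ is bounded and invariant. Its span is an invariant subspace containing~$X$, so~$G$ has a nonempty interior. Hence the products of~$\cA-\nu I$ are bounded, and~$\sigma\le\nu$.

\eop

\begin{remark}
{\em For one Hurwitz matrix, Theorem~\ref{th.cut} gives $T_{cut}(A)\le 6d/|\sigma(A)|$, where~$T_{cut}$ is the minimal cut tail point of~\cite{PK}. By~\cite[Theorem~5]{PK}, if all modes are Hurwitz and the intervals of~$A_j$ are restricted to~$[m_j,M_j]$ with $M_j-m_j\ge T_{cut}(A_j)$, then removing the bound~$M_j$ does not affect stability. So this can always be done when $M_j\ge m_j+6d/|\sigma(A_j)|$.}
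\end{remark}

\sect{5. Bounded switching intervals. \\ How many iterations does the algorithm need?}

Now let $\cA=\{A_1,\ldots,A_n\}$, $n\ge2$, and $0<m\le M<\infty$. In a {\em restricted system}, the length of each switching interval of the mode~$A_j$ belongs to a given nonempty set $\cT_j\subset[m,M]$. This covers the systems of~\cite{PK} with finite mode-dependent bounds, as well as their discretizations. The products are
\begin{equation}\label{eq.prod}
\Pi\ =\ e^{s_kA_{j_k}}\cdots\, e^{s_1A_{j_1}}, \qquad s_l\in\cT_{j_l},\quad j_{l+1}\ne j_l,
\end{equation}
with the duration $t=s_1+\cdots+s_k$. The exponent~$\sigma$ is defined through these products as in Section~2. The modes of a stable restricted system need not be Hurwitz.

Take bounded, possibly empty, starting sets $X_1,\ldots,X_n$. If $\bx_0\in X_{j_0}$ and~$j_1\ne j_0$, we say that $\bx_k=\Pi\bx_0$ is a point of {\em depth}~$k$ and of {\em index}~$j_k$. Let~$P_j^{(k)}$ be the hull~${\rm co}_s$ of all points of index~$j$ and of depth at most~$k$. Let~$P_j$ be the hull of all points of index~$j$. Then
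\begin{equation}\label{eq.inv}
e^{sA_j}P_i\ \subset\ P_j\,, \qquad i\ne j,\quad s\in\cT_j .
\end{equation}

The products~(\ref{eq.prod}) cannot be concatenated freely, so Theorem~\ref{th.cut} does not apply directly. The standard passage to a system on a graph multiplies the dimension by~$n$. We avoid this loss by dividing the modes into two groups.

\begin{theorem}\label{th.restr}
Let a restricted system in~$\re^d$ be stable and let
$$
k_0\ =\ 8d\,\Bigl\lceil\,\frac{4.2}{m\,|\sigma|}\,\Bigr\rceil .
$$
Then, for all bounded starting sets and for all~$j$, we have $P_j=P_j^{(k_0-1)}$. Every point of index~$j$ and of depth at least~$k_0$ belongs to~$\frac14P_j$.
\end{theorem}
{\tt Proof.} Put $q=\lceil 4.2/(m|\sigma|)\rceil$. Consider a trajectory $\bx_0,\ldots,\bx_k$ with indices $j_0,\ldots,j_k$, where $k\ge 8dq$. For a set $H\subset\{1,\ldots,n\}$, call a number $l\in\{0,q,2q,\ldots,(8d-1)q\}$ {\em marked} if $j_l\in H$ and $j_{l+1}\notin H$. Since $j_l\ne j_{l+1}$, each of these~$8d$ numbers is marked for exactly a quarter of all sets~$H$. So we can fix~$H$ with at least~$2d$ marked numbers.

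Let~$\cB$ consist of all products~(\ref{eq.prod}) that have at least~$q$ factors, begin with a mode outside~$H$, and end with a mode from~$H$. This family is bounded because~$\sigma<0$. Any concatenation of its elements is again of the form~(\ref{eq.prod}), and each element lasts at least~$qm$. Therefore
$$
\rho(\cB)\ \le\ e^{\sigma qm}\ \le\ e^{-4.2}\ <\ \tfrac1{64}\, .
$$
Let~$Q$ be the convex hull of the compact sets~$P_i$, $i\in H$. By~(\ref{eq.inv}), the family~$\cB$ maps~$Q$ into itself. Apply~(\ref{eq.2d}) in the span of~$Q$, with~$Q$ as the unit ball. We find that every product of~$2d-1$ elements of~$\cB$ maps~$Q$ into~$\frac14Q$.

At the first marked number the trajectory is in~$Q$, and between two successive marked numbers it is multiplied by an element of~$\cB$. Hence $\bx_l\in\frac14Q$ for the $2d$th marked number~$l$. Note that~$l<k$. Since $j_{l+1}\notin H$, inclusion~(\ref{eq.inv}) gives $\bx_{l+1}\in\frac14P_{j_{l+1}}$, and then $\bx_k\in\frac14P_{j_k}$. The equality $P_j=P_j^{(k_0-1)}$ follows by comparing support functions, as in Theorem~\ref{th.cut}.

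\eop

Let us recall the invariant polytope algorithm~\cite[Algorithm~1]{PK} for a system~$S$ with the switching intervals in~$[m,M]$. The segment is replaced with a finite grid, and one starting point is chosen. In the $k$th iteration, one more factor is applied, in all admissible ways, to the points retained in the previous iteration. A new point is discarded if it lies in the interior of the current polytope of its index. We understand the interior relative to the span of the polytope; for full-dimensional polytopes this is the rule of~\cite{PK}. The algorithm halts when an iteration retains no points. In~\cite{PK} it may also stop earlier, after a test on spectral radii.

\begin{cor}\label{c.alg}
If $\sigma(S)<0$, then for every grid and every starting point the algorithm halts within $8d\,\lceil 4.2/(m|\sigma(S)|)\rceil$ iterations. Consequently, for an arbitrary system~$S$ and a positive integer~$q$, if the algorithm has not halted after~$8dq$ iterations, then $\sigma(S)>-4.2/(mq)$.
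\end{cor}
{\tt Proof.} The exponent of the discretized system is at most~$\sigma(S)$. Discarded points lie in the hulls of retained ones, so by induction the polytopes after the $k$th iteration are~$P_j^{(k)}$. By Theorem~\ref{th.restr}, the points generated in the $k_0$th iteration lie in $\frac14P_j^{(k_0-1)}$, and all of them are discarded. The second claim follows from the first one.

\eop

Thus the absence of termination is itself a lower bound for the Lyapunov exponent, and no search for periodic laws is required to obtain it. Note that we bound the number of iterations. The number of vertices may still be large, and the critical case~$\sigma=0$ is not covered.

\begin{ex}(The order of the bound is optimal).
{\em Let $d\ge2$, $J=-aI+N$ with~$a>0$, and $A_1=J$, $A_2=2J$. Take $\cT_1=\cT_2=[m,M]$, $X_1=\{\be_d\}$, $X_2=\emptyset$. A product of duration~$t$ equals~$e^{uJ}$ with $t\le u\le2t$, so $|\sigma|\ge a$. The largest value of~$u$ at depth~$k$ increases with~$k$ and is at most~$2kM$. The first coordinate of~$e^{uJ}\be_d$ increases for $u\le(d-1)/a$. Hence the hulls grow at each of the first $\lfloor(d-1)/(2M|\sigma|)\rfloor$ steps. For large~$d$ and bounded~$M/m$ and~$m|\sigma|$, this has the same order as~$k_0$.}
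\end{ex}

\sect{6. The inequalities of Bochi and Elsner}

In Theorem~\ref{th.disc} the diagonal of the block is exact and the coupling loses a constant factor. The roles can be exchanged, which is preferable when~$\rho$ is much smaller than~$\|\cB\|$.

\begin{theorem}\label{th.bochi}
For every norm in~$\re^d$ and every bounded family~$\cB$ of $d\times d$ matrices,
\begin{equation}\label{eq.dual}
\|\cB^k\|\ \le\ \sum_{i=0}^{d-1}\binom{k}{i}\,(16\,\rho)^{k-i}\,\|\cB\|^i, \qquad k\ge1,
\end{equation}
and
\begin{equation}\label{eq.bochi}
\|\cB^d\|\ \le\ 24\,d\ \rho(\cB)\,\|\cB\|^{d-1}.
\end{equation}
\end{theorem}
The proof is given in Section~8. The constant in~(\ref{eq.bochi}) cannot be less than~$d$. Indeed, for $d \ge 2$ and $0<r<1$, the matrix $B=rI+(1-r)N$ has $\rho(B)=r$, and in the $\ell_\infty$-norm $\|B\|=1$ and $\|B^d\|=1-(1-r)^d\sim dr$ as~$r\to0$.

By the Cayley--Hamilton theorem, $B^d\bx$ is a combination of $\bx,\ldots,B^{d-1}\bx$ with coefficients bounded in terms of the spectral radius. The same turns out to be true for families.

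\begin{cor}\label{c.ch}
For every bounded family~$\cB$, every $\bx\in\re^d$, and every $\Pi\in\cB^d$,
$$
\Pi\bx\ \in\ \cs\bigcup_{k=0}^{d-1}\,(24\,d\,\rho)^{d-k}\,\cB^k\bx\, .
$$
\end{cor}
{\tt Proof.} Let $R>24d\rho$ and $G=\cs\bigcup_{k\ge0}R^{-k}\cB^k\bx$. In the span of~$G$, with~$G$ as the unit ball, the family~$R^{-1}\cB$ has norm at most one. By~(\ref{eq.bochi}), all its products of length at least~$d$ have norm at most $24d\rho/R<1$. As in Theorem~\ref{th.cut}, the set~$G$ is therefore generated by the terms with~$k<d$. It remains to note that $\Pi\bx\in R^dG$ and to let $R\to24d\rho$.

\eop

Elsner's theorem~\cite{E} implies $|\rho(A)-\rho(B)|\le(\|A\|+\|B\|)^{1-1/d}\|A-B\|^{1/d}$ for two matrices in the Euclidean norm, with no further dependence on~$d$. We obtain an estimate of the same kind for families. Below, $\delta$ is the Hausdorff distance between two sets of matrices in the operator norm.

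\begin{theorem}\label{th.elsner}
Fix any norm in~$\re^d$. If $\cB,\cB'$ are two families of matrices of norm at most~$L$ at the distance~$\delta$, then
$$
|\rho(\cB)-\rho(\cB')|\ \le\ 32\,L^{1-1/d}\,\delta^{1/d}.
$$
If $\cA,\cA'$ are two compact sets of matrices of norm at most~$L$ at the distance~$\delta$, then the exponents of the systems~(\ref{eq.sys}) satisfy $|\sigma(\cA)-\sigma(\cA')|\le 64\,L^{1-1/d}\,\delta^{1/d}$.
\end{theorem}
{\tt Proof.} Take the norm~$F$ of Corollary~\ref{c.norm} for~$\cB$. The operator norm of any matrix~$Y$ with respect to~$F$ is at most $16\lambda^{d-1}\|Y\|$. Hence
$$
\rho(\cB')\ \le\ \rho(\cB)\,+\,16\,\bigl(L/\lambda+\lambda^{d-1}\delta\bigr), \qquad \lambda\ge1 .
$$
If $0<\delta\le L$, choose $\lambda=(L/\delta)^{1/d}$. If~$\delta=0$, let $\lambda\to\infty$. If~$\delta>L$, use $\rho(\cB')\le L$. By symmetry, the first claim follows.

In continuous time, take~$\mu=L$ and note that~$\sigma\ge-L$. With respect to~$F$, the logarithmic norms of the matrices from~$\cA$ are at most $\sigma(\cA)+32L/\lambda$. For~$\cA'$ they are larger by at most $16\lambda^{d-1}\delta$, and they bound~$\sigma(\cA')$. We may assume $0<\delta\le2L$, and the choice $\lambda=(2L/\delta)^{1/d}$ completes the proof.

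\eop

\begin{remark}
{\em Theorems~\ref{th.cont}, \ref{th.disc}, \ref{th.bochi}, and~\ref{th.elsner} hold in~${\mathbb C}^d$ with the same constants and proofs. We do not claim that the absolute constants are the best possible.}
\end{remark}

\sect{7. Systems in Banach spaces}

Let~$E$ be a Banach space with the closed unit ball~$U$, and let~$\cB$ be a bounded family of operators in~$E$. Put $\cB U=\{B\bx\ |\ B\in\cB,\ \bx\in U\}$. A Jordan multinorm of finite length may still exist. The role of the dimension is now played by a packing number of~$\cB U$ at a single scale.

\begin{theorem}\label{th.banach}
Let $\beta>0$, $\rho(\cB)\le\beta\le\alpha$, and $\|\cB\|\le\alpha$. Suppose every subset of~$\cB U$ with pairwise distances greater than~$\beta/2$ has at most~$D$ points. Then there are seminorms $f_0,\ldots,f_D$ such that $f_0=\|\cdot\|$, $f_i\le\|\cdot\|$, and
$$
f_i(B\bx)\ \le\ \beta\,f_i(\bx)\,+\,8\,\alpha\,f_{i+1}(\bx), \qquad B\in\cB,\quad \bx\in E,\quad i=0,\ldots,D,
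$$
where $f_{D+1}=0$. In particular, $\|\cB^k\|\le\sum_{i=0}^{D}\binom ki\beta^{k-i}(8\alpha)^i$.
\end{theorem}

\begin{ex}(The degree can be proportional to~$D$).
{\em In~$\ell_\infty$, define $B_1,\ldots,B_r$ by $B_i\bx=x_i\be_i+(x_i+x_{i+1})\be_{i+1}$. These operators involve only~$r+1$ coordinates and are triangular with diagonal entries~$0$ and~$1$, so~$\rho=1$. The $(r+1)$st coordinate of $B_r^{\,l}\cdots B_1^{\,l}\be_1$ equals~$l^{\,r}$, so the products grow with degree~$r$. The set~$\cB U$ lies in~$r$ planar squares of side~$4$, hence for~$\beta=1$ one can take~$D=81r$.}
\end{ex}

Denote by~$\chi(\cB)$ the infimum of~$r$ such that~$\cB U$ is covered by finitely many balls of radius~$r$.

\begin{defi}
A bounded family~$\cB$ is quasi-compact if $\ \liminf_{k\to\infty}\chi(\cB^k)^{1/k}<\rho(\cB)$.
\end{defi}

For one operator, this means that the essential spectral radius is smaller than the spectral radius. Every finite family of compact operators with~$\rho>0$ is quasi-compact.

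\begin{theorem}\label{th.holder}
Every quasi-compact family~$\cB_0$ has a neighbourhood in the Hausdorff distance and constants~$C,D$ such that, for all families $\cB,\cB'$ from this neighbourhood and all~$k\ge1$,
$$
\|\cB^k\|\,\le\,C\,k^D\rho(\cB)^k, \qquad \quad |\rho(\cB)-\rho(\cB')|\,\le\,C\,{\rm dist}\,(\cB,\cB')^{\frac1{D+1}}.
$$
\end{theorem}

Theorems~\ref{th.banach} and~\ref{th.holder} are proved in Section~8. In restricted systems the dwell time can supply the compactness. This happens, for example, for parabolic equations on bounded domains.

\begin{cor}\label{c.pde}
Let $A_1,\ldots,A_n$, $n \ge 2$, generate strongly continuous semigroups in~$E$, and let all the operators~$e^{mA_j}$ be compact. Suppose the system with switching intervals in~$[m,M]$, $M<\infty$, has~$\sigma>-\infty$. Then there are~$C,D$ such that $\|\Pi\|\le C(1+t)^De^{\sigma t}$ for every product~(\ref{eq.prod}) of duration~$t$. Moreover, the exponent of the system with generators~$A_j+Y_j$ is a H\"older continuous function of the bounded operators $Y_1,\ldots,Y_n$ near zero.
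\end{cor}
{\tt Proof.} For~$\nu\in\re$, let~$\cB(\nu)$ be the family of operators in~$E^n$ with a single nonzero block $e^{-\nu s}e^{sA_j}$, $s\in[m,M]$, placed at a position~$(j,i)$ with~$i\ne j$. The blocks of their products are zeros and the operators~$e^{-\nu t}\Pi$, where~$\Pi$ runs over~(\ref{eq.prod}). Put $\varphi(\nu)=\ln\rho(\cB(\nu))$. A product of~$k$ factors has duration between~$km$ and~$kM$. Hence either $\varphi\equiv-\infty$, in which case $\sigma=-\infty$, or~$\varphi$ is finite and all its difference quotients lie in~$[-M,-m]$. In the latter case~$\sigma$ is the unique zero of~$\varphi$, since the products are bounded when~$\varphi<0$ and unbounded when~$\varphi>0$.

Thus $\rho(\cB(\sigma))=1$. Since $e^{sA_j}=e^{mA_j}e^{(s-m)A_j}$, we have $\chi(\cB(\sigma)^k)=0$ for all~$k \ge 1$. Theorem~\ref{th.holder} now gives the growth bound.

By Duhamel's formula, the operators $e^{s(A_j+Y_j)}$, $s\le M$, are uniformly Lipschitz in~$Y_j$ near zero. Consider two small perturbations at the distance~$\delta$ from each other, with the functions~$\varphi_1,\varphi_2$ and the exponents~$\sigma_1,\sigma_2$. By Theorem~\ref{th.holder}, the values~$\varphi_i(\sigma)$ are small, so both exponents are close to~$\sigma$. Applying that theorem at~$\nu=\sigma_1$, we get
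$$
m\,|\sigma_1-\sigma_2|\ \le\ |\varphi_2(\sigma_1)|\ =\ |\varphi_2(\sigma_1)-\varphi_1(\sigma_1)|\ \le\ C'\,\delta^{\frac1{D+1}}.
$$

\eop

\sect{8. Proofs of the main theorems}

\subsect{8.1. A lemma on two norms}

For two norms $\|\cdot\|$ and~$|\cdot|$, the {\em $K$-functional} is
$$
K_\tau(\bx)\ =\ \inf\,\bigl\{\,\|\ba\|+\tau|\bb|\ \ \bigl|\ \ \ba+\bb=\bx\,\bigr\}, \qquad \tau\ge0 .
$$
It is a seminorm, and $K_\tau(\bx)\le\min\{\|\bx\|,\,\tau|\bx|\}$. In particular,~$K_0=0$. As a function of~$\tau$, it is non-decreasing, concave, and continuous on~$[0,+\infty)$. In~$\re^d$ the infimum is attained, and a pair~$(\ba,\bb)$ attaining it will be called {\em $\tau$-optimal} for~$\bx$.

We need one simple observation. If $\tau>s$ and two pairs satisfy
\begin{equation}\label{eq.compare}
\|\ba\|+\tau|\bb|\,\le\,\|\ba'\|+\tau|\bb'|, \qquad \quad \|\ba'\|+s|\bb'|\,\le\,\|\ba\|+s|\bb|,
\end{equation}
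then $|\bb|\le|\bb'|$. To see this, add the two inequalities.

\begin{lemma}\label{l.main}
For any two norms in~$\re^d$, there are $r\le d$ and numbers $\tau_1>\cdots>\tau_r>\tau_{r+1}=0$ such that, for every~$\bx\in\re^d$:
\smallskip

\noindent {\rm \textbf{a)}} $\ \|\bx\|\le16\,K_{\tau_1}(\bx)$;
\smallskip

\noindent {\rm \textbf{b)}} $\ \|\ba\|\le16\,K_{\tau_{i+1}}(\bx)$ for every $i=1,\ldots,r$ and every pair~$(\ba,\bb)$ that is $\tau_i$-optimal for~$\bx$.
\end{lemma}
{\tt Proof.} {\em Construction}. Choose~$\tau_0$ so large that $\tau_0|\by|>\|\by\|$ for all~$\by\ne0$. Then the only $\tau_0$-optimal pair for~$\bx$ is~$(\bx,0)$. If $\tau_i>0$ is already defined, let~$\tau_{i+1}$ be the smallest~$s\ge0$ with the property
\begin{equation}\label{eq.good}
\|\ba\|\,\le\,16\,K_s(\bx)\quad\mbox{for all~$\bx$ and all pairs $(\ba,\bb)$ that are $\tau_i$-optimal for~$\bx$}.
\end{equation}
The set of such~$s$ is closed. It contains~$\tau_i/16$, because $16K_{\tau_i/16}(\bx)\ge K_{\tau_i}(\bx)\ge\|\ba\|$. So~$\tau_{i+1}$ is well defined, and
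\begin{equation}\label{eq.decay}
\tau_{i+1}\ \le\ \tau_i/16 .
\end{equation}
Property~(\ref{eq.good}) is~\textbf{a)} for~$i=0$ and~\textbf{b)} for~$i\ge1$. In particular,~$\tau_1>0$. It remains to show that $\tau_{r+1}=0$ for some~$r\le d$. Assume that $\tau_1,\ldots,\tau_{d+1}$ are all positive. We shall find~$d+1$ linearly independent vectors in~$\re^d$.
\smallskip

{\em One vector and one functional for each step}. Fix $j\in\{0,\ldots,d\}$ and put $s=\frac{15}{16}\tau_{j+1}$. By the minimality of~$\tau_{j+1}$, there is a point~$\bx$ with a $\tau_j$-optimal pair~$(\ba,\bb)$ such that $\|\ba\|>16K_s(\bx)$. Normalize it by~$\|\ba\|=1$. Let~$(\ba',\bb')$ be $s$-optimal for~$\bx$, and set
$$
u_j\,=\,16\,\|\ba'\|, \qquad v_j\,=\,16\,s\,|\bb'|\,=\,15\,\tau_{j+1}|\bb'| .
$$
Then $u_j+v_j=16K_s(\bx)<1$. By~(\ref{eq.compare}), we have $|\bb|\le|\bb'|$. Hence the vector
$$
\by_j\ =\ \ba-\ba'\ =\ \bb'-\bb
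$$
satisfies
\begin{equation}\label{eq.y}
\|\by_j\|\ \le\ 1+\frac{u_j}{16}\,, \qquad \quad |\by_j|\ \le\ 2\,|\bb'|\ =\ \frac{2\,v_j}{15\,\tau_{j+1}}\, .
\end{equation}
By the Hahn--Banach theorem, there is a linear functional~$\bp_j$ such that $(\bp_j,\bx)=K_{\tau_j}(\bx)$ and
\begin{equation}\label{eq.p}
|(\bp_j,\by)|\ \le\ K_{\tau_j}(\by)\ \le\ \min\,\bigl\{\|\by\|,\ \tau_j|\by|\bigr\} \qquad \mbox{for all}\ \by .
\end{equation}
Since $(\bp_j,\ba)+(\bp_j,\bb)=\|\ba\|+\tau_j|\bb|$, inequality~(\ref{eq.p}) forces $(\bp_j,\ba)=\|\ba\|=1$.
\smallskip

{\em Linear independence}. Consider the matrix $g_{ij}=(\bp_i,\by_j)$, where $i,j=0,\ldots,d$. From~(\ref{eq.decay}), (\ref{eq.y}), and~(\ref{eq.p}) we obtain
$$
|g_{jj}|\,\ge\,1-\frac{u_j}{16}\,; \qquad |g_{ij}|\,\le\,1+\frac{u_j}{16}\quad (i<j); \qquad |g_{ij}|\,\le\,\frac{2\,v_j}{15}\cdot16^{-(i-j-1)}\quad (i>j).
$$
Therefore, for each~$j$,
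$$
\sum_{i\ne j}3^{\,i-j}|g_{ij}|\ \le\ \frac12\Bigl(1+\frac{u_j}{16}\Bigr)\,+\,\frac{2\,v_j}{15}\cdot\frac{3}{1-\frac3{16}}\ =\ \frac12+\frac{u_j}{32}+\frac{32\,v_j}{65}\ <\ 1-\frac{u_j}{16}\, .
$$
The last inequality holds because $\frac3{32}u_j+\frac{32}{65}v_j\le\frac12(u_j+v_j)<\frac12$. Thus the matrix $(3^{\,i-j}g_{ij})$ is strictly diagonally dominant by columns, and so it is nonsingular. It is similar to~$(g_{ij})$. Hence $\by_0,\ldots,\by_d$ are linearly independent, which is impossible in~$\re^d$.

\eop

\subsect{8.2. Proofs of Theorems~\ref{th.cont}, \ref{th.disc}, and~\ref{th.bochi}}

\begin{prop}\label{p.two}
For any two norms $\|\cdot\|$ and~$|\cdot|$ in~$\re^d$, there are seminorms $f=(f_1,\ldots,f_d)$ that satisfy~(\ref{eq.tied}) and have the following property. If $\beta\le\alpha$, $\|B\|\le\alpha$, and $|B|\le\beta$, then
$$
f(B\bx)\ \le\ \bigl(\,\beta I+16\,(\alpha-\beta)N\,\bigr)\,f(\bx), \qquad \bx\in\re^d .
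$$
\end{prop}
{\tt Proof.} In the notation of Lemma~\ref{l.main}, put $f_i=K_{\tau_i}$ for~$i\le r$ and $f_i=0$ for~$i>r$. Part~\textbf{a)} gives~(\ref{eq.tied}). Let~$i\le r$ and let~$(\ba,\bb)$ be $\tau_i$-optimal for~$\bx$. Then
$$
f_i(B\bx)\ \le\ \|B\ba\|+\tau_i|B\bb|\ \le\ \alpha\|\ba\|+\beta\tau_i|\bb|\ =\ \beta f_i(\bx)+(\alpha-\beta)\|\ba\|,
$$
and $\|\ba\|\le16f_{i+1}(\bx)$ by part~\textbf{b)}.

\eop

{\tt Proof of Theorem~\ref{th.disc}.} If $\rho=\|\cB\|$, take $f=(\|\cdot\|,0,\ldots,0)$. Otherwise, for each $\beta\in(\rho,\|\cB\|)$, apply Proposition~\ref{p.two} to the first norm in~(\ref{eq.rs}) and to $\alpha=\|\cB\|$. By~(\ref{eq.tied}), all the resulting seminorms are $1$-Lipschitz with respect to~$\|\cdot\|$. So they converge along some sequence~$\beta\to\rho$, and the limit is the required multinorm.

\eop

{\tt Proof of Theorem~\ref{th.cont}.} The case~$\mu=\sigma$ is again trivial. Otherwise, for each $\nu\in(\sigma,\mu)$, apply Proposition~\ref{p.two} to the second norm in~(\ref{eq.rs}). Its conclusion holds for all products~$B=\Pi(h)$ at once, with $\alpha=e^{\mu h}$ and $\beta=e^{\nu h}$. Passing to the limit along a sequence~$\nu\to\sigma$, we obtain seminorms~$f$ that satisfy~(\ref{eq.tied}) and
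$$
f\bigl(\Pi(h)\bx\bigr)\ \le\ W(h)\,f(\bx), \qquad \quad W(h)\,=\,e^{\sigma h}I+16\,(e^{\mu h}-e^{\sigma h})\,N,
$$
for all~$h\ge0$ and all products of duration~$h$. The matrix~$W(h)$ is nonnegative. Splitting~$[0,t]$ into~$k$ equal parts, we get $f(\bx(t))\le W(t/k)^kf(\bx(0))$. Since $W(h)=I+h(\sigma I+\gamma N)+O(h^2)$, the matrices~$W(t/k)^k$ tend to $e^{t(\sigma I+\gamma N)}$ as~$k\to\infty$.

\eop

{\tt Proof of Theorem~\ref{th.bochi}.} Let $\alpha=\|\cB\|$, $\beta>\rho$, and let~$|\cdot|$ be the first norm in~(\ref{eq.rs}). Apply Lemma~\ref{l.main} with the two norms interchanged, that is, to the functional $\min\,\{|\bb|+\tau\|\ba\|\}$. With the numbers~$\tau_i$ so obtained, put $g_0=0$ and
$$
g_i(\bx)\ =\ \min\,\bigl\{\,\|\ba\|+\tau_i^{-1}|\bb|\ \ \bigl|\ \ \ba+\bb=\bx\,\bigr\}\ \le\ \|\bx\|, \qquad i=1,\ldots,r .
$$
The lemma gives three facts. First, $|\bx|\le16\,\tau_1g_1(\bx)$. Second, for $2\le i\le r$, a pair attaining~$g_{i-1}(\bx)$ has $|\bb|\le16\,\tau_ig_i(\bx)$. Third, a pair attaining~$g_r(\bx)$ has~$\bb=0$, so $g_r=\|\cdot\|$.

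Take the pair~$(\ba, \bb) = (0,\bx)$ if~$i=1$, and a pair attaining~$g_{i-1}(\bx)$ if~$i\ge2$. For every~$B\in\cB$,
$$
g_i(B\bx)\ \le\ \alpha\|\ba\|+\beta\,\tau_i^{-1}|\bb|\ \le\ \alpha\,g_{i-1}(\bx)+16\,\beta\,g_i(\bx).
$$
Iterating this from~$g_r$, we get $\|\cB^k\|\le\sum_{i<r}\binom ki(16\beta)^{k-i}\alpha^i$. Since~$r\le d$, the limit~$\beta\to\rho$ gives~(\ref{eq.dual}).

To prove~(\ref{eq.bochi}), we may assume~$\|\cB\|=1$. If $24d\rho\ge1$, there is nothing to prove. Otherwise $w=16d\rho<\frac23$, and~(\ref{eq.dual}) yields
$$
\|\cB^d\|\ \le\ (1+16\rho)^d-1\ \le\ e^w-1\ \le\ \tfrac32\,w\ =\ 24\,d\rho .
$$
Here we used the convexity of~$e^w$ and the inequality $e^{2/3}<2$.

\eop

\subsect{8.3. Proofs of Theorems~\ref{th.banach} and~\ref{th.holder}}

{\tt Proof of Theorem~\ref{th.banach}.} Suppose first that~$\beta>\rho(\cB)$. Let~$|\cdot|$ be the first norm in~(\ref{eq.rs}). Since $|\bx|\ge\|\bx\|$, we have $K_1=\|\cdot\|$. Put~$\tau_0=1$. If $\tau_i>0$ is defined, let~$\tau_{i+1}$ be the smallest~$s\ge0$ such that
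$$
K_{\tau_i}(B\bx)\ \le\ \beta\,K_{\tau_i}(\bx)+8\,\alpha\,K_s(\bx) \qquad \mbox{for all}\ \bx\in E,\ B\in\cB .
$$
The set of such~$s$ is closed. It contains~$\tau_i$, because $K_\tau(B\bx)\le\alpha K_\tau(\bx)$. Hence $\tau_{i+1}\le\tau_i$. If $\tau_{r+1}=0$ for some~$r\le D$, then we take $f_i=K_{\tau_i}$ for~$i\le r$ and~$f_i=0$ for~$i>r$. Assume, to the contrary, that $\tau_1,\ldots,\tau_{D+1}$ are positive.

Fix $j\in\{0,\ldots,D\}$ and write $\tau=\tau_j$, $s=\tau_{j+1}/2$. By the minimality of~$\tau_{j+1}$, there are $B\in\cB$, a point~$\bx$, and decompositions $\bx=\ba+\bb=\ba'+\bb'$ such that
\begin{equation}\label{eq.fail}
K_\tau(B\bx)\ >\ \beta\,\bigl(\|\ba\|+\tau|\bb|\bigr)\,+\,8\,\alpha\,\bigl(\|\ba'\|+s|\bb'|\bigr).
\end{equation}
In each of the two brackets we can use whichever of the two decompositions makes that bracket smaller. This preserves~(\ref{eq.fail}) and ensures~(\ref{eq.compare}). So we may assume $|\bb|\le|\bb'|$.

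Put $\by=\ba-\ba'=\bb'-\bb$ and $\bz_j=B\by$. Since $B\bx=\bz_j+B\ba'+B\bb$, inequality~(\ref{eq.fail}) gives
$$
K_\tau(\bz_j)\ \ge\ K_\tau(B\bx)-\alpha\|\ba'\|-\beta\tau|\bb|\ >\ \beta\|\ba\|+7\alpha\|\ba'\|+8\alpha s|\bb'|\ \ge\ \beta\|\by\|+8\alpha s|\bb'| .
$$
In particular,~$\by\ne0$, and we can normalize~$\|\by\|=1$. Then $\bz_j\in\cB U$ and $K_\tau(\bz_j)\le\|\bz_j\|\le\alpha$, whence $s|\bb'|<\frac18$. Consequently,
$$
K_{\tau_j}(\bz_j)\,>\,\beta, \qquad \quad K_{\tau_{j+1}}(\bz_j)\ \le\ 2s\,|\bz_j|\ \le\ 4\,\beta\,s\,|\bb'|\ <\ \beta/2 .
$$
For~$i>j$ we have $\tau_i\le\tau_{j+1}$, and therefore
$$
\|\bz_i-\bz_j\|\ \ge\ K_{\tau_i}(\bz_i)-K_{\tau_i}(\bz_j)\ >\ \beta/2 .
$$
The $D+1$ points $\bz_0,\ldots,\bz_D$ contradict the assumption.

Now let $\beta=\rho(\cB)$. If~$\beta=\alpha$, take~$f_i=0$ for~$i\ge1$. Otherwise the assumptions hold, with the same~$D$, for every $\beta'\in(\beta,\alpha)$. The corresponding seminorms are bounded by~$\|\cdot\|$. By Tychonoff's theorem they have a pointwise cluster point as $\beta'\to\beta$, and it has all the required properties.

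\eop

{\tt Proof of Theorem~\ref{th.holder}.} Normalize $\rho(\cB_0)=1$. By quasi-compactness, there is~$q$ such that~$\cB_0^qU$ is covered by finitely many, say~$D$, balls of radius~$\frac1{10}$. The map $\cB\mapsto\cB^q$ is Lipschitz on bounded sets. Hence, for all~$\cB$ in a small neighbourhood of~$\cB_0$, the set~$\cB^qU$ is covered by~$D$ balls of radius~$\frac19$, and $\|\cB^q\|\le\alpha$ with a fixed~$\alpha\ge1$. Put
$$
\beta(\cB)\ =\ \max\,\bigl\{\rho(\cB)^q,\ \tfrac12\bigr\}.
$$
Each of the balls has diameter at most $\frac29<\beta(\cB)/2$. So Theorem~\ref{th.banach} applies to~$\cB^q$ with the parameters $\alpha$, $\beta(\cB)$, and~$D$.

For~$\lambda\ge1$, the norm $F=\max_i\lambda^if_i$ satisfies $\|\bx\|\le F(\bx)\le\lambda^D\|\bx\|$. With respect to~$F$, the operators from~$\cB^q$ have norms at most $\beta(\cB)+8\alpha/\lambda$. Let~$\cB'$ be another family from the neighbourhood and $\delta={\rm dist}\,(\cB^q,\cB'^{\,q})$. We may assume~$\delta\le1$. Then
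$$
\rho(\cB')^q\ \le\ \beta(\cB)+8\alpha/\lambda+\lambda^D\delta .
$$
Taking $\lambda=\delta^{-1/(D+1)}$, or $\lambda \to \infty$ if~$\delta = 0$, and using symmetry, we obtain
$$
|\beta(\cB)-\beta(\cB')|\ \le\ (8\alpha+1)\,\delta^{\frac1{D+1}}.
$$
Since $\beta(\cB_0)=1$, in a smaller neighbourhood we have $\beta(\cB)>\frac12$, that is, $\beta(\cB)=\rho(\cB)^q$. The $q$th root is Lipschitz on~$[\frac12,\alpha]$, which proves the H\"older estimate.

Finally, in this neighbourhood Theorem~\ref{th.banach} gives
$$
\|\cB^{ql}\|\ \le\ \rho(\cB)^{ql}\,\sum_{i=0}^D\binom li(16\,\alpha)^i .
$$
Write $k=ql+l'$ with $0\le l'<q$. The ratio $\|\cB\|/\rho(\cB)$ is bounded in the neighbourhood, so the remaining~$l'$ factors change only the constant. This proves the growth bound.

\eop

\end{document}
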